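# Learning Soft Constrained MPC Value Functions in Mean Square: Dithering Gives Safety and Convergence with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatzikiriakos et al. (2024) replace online model predictive control (MPC) by a one-step lookahead with a learned value function. They prove constraint satisfaction when the learning error is uniformly small. We replace this hypothesis by a mean-square error, which can be estimated from data. The controller adds a small, bounded random dither to each evaluation of the learned function and uses the terminal control law near the origin. We assume a known locally Lipschitz model, a positive definite stage cost, standard terminal ingredients, and a sufficiently large slack penalty and accurate online solver. Then, for every learned function, the probability of ever violating a constraint or failing to converge is at most $12\bar m\,\mathrm{MSE}/\lambda^2$. Here $\lambda$ is the dither amplitude, $\bar m$ is the expected number of evaluations in an offline reference run, and the error is measured under a distribution fixed before training. On an example, the undithered law fails despite an exponentially small mean-square error, whichever training distribution is used. For a truncated error, the factor $\bar m$ is optimal up to a constant among controllers that use the model only at visited states.

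## 1. Introduction

MPC enforces state and input constraints by solving an optimal control problem at each time step, which is often too expensive for embedded hardware. Chatzikiriakos et al. (2024) move most of this work offline. They learn an approximation $\tilde V$ of the value function $V$ of a tightened, soft constrained MPC problem and apply
$$\tilde u(x)\in\arg\min_{u\in\mathcal U}\ \ell(x,u)+\tilde V(f(x,u)).\tag{1}$$
Their main result, Theorem 4, gives constraint satisfaction for a large slack penalty under three hypotheses on $\tilde V$. The error is at most $\hat\varepsilon$ on the whole feasible set, this set is invariant under (1), and the stage cost exceeds $2\hat\varepsilon$ outside the tightened feasible set.

Supervised learning does not deliver these hypotheses. It controls an average error, whereas certifying a uniform error from samples and a Lipschitz constant takes exponentially many samples in the state dimension. The difference matters in closed loop. Small errors can steer the state into a region that the data hardly cover, where one large error causes a violation.

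*Contributions:* We evaluate the learned function as
$$\tilde V(y)+\omega,\qquad \omega\in[-\lambda,\lambda]\ \text{drawn afresh for each evaluation},\tag{2}$$
and collect the training data by running the same controller offline with $V$ in place of $\tilde V$.

- The probability of a constraint violation, or of non-convergence, is bounded by the mean-square error under this data distribution (Theorems 1 and 2). The probability refers to the dither and the initial state. Nothing is assumed about $\tilde V$, and the remaining conditions can always be met by design. Under a sufficiently small uniform error, the same controller with an input grid is safe with certainty.
- For a finite class of approximators, the training loss itself certifies the closed loop. The statistical term depends only on the size of the class, the number of runs and the confidence level (Corollary 1).
- The undithered law (1) admits no comparable guarantee under any training distribution. Moreover, for the truncated error, our dependence on the number of evaluations is optimal among controllers that use the model only at visited states (Theorem 3).

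*Related work:* Milios et al. (2025) extend the above framework to learned policies and keep the uniform error and invariance hypotheses. Worst-case errors also underlie the guarantees of Didier and Zeilinger (2024) and Alsmeier et al. (2026). Hertneck et al. (2018) validate a trained controller on its own trajectories, which does not say in advance what training error suffices. Average-error bounds in approximate dynamic programming need concentrability coefficients (Munos, 2007), and interactive imitation learning needs new labels along the learner's trajectories (Ross et al., 2011; Ahn et al., 2023). We need neither.

Our technique draws on imitation learning. Laskey et al. (2017) inject noise into demonstrations, Block et al. (2023) add noise during both training and deployment, and Kumar et al. (2022) smooth policies against adaptive perturbations. Foster et al. (2024a) obtain horizon-free rates for log-loss behavior cloning through the Hellinger distance between trajectory laws. Lemma 1 below is a variant of the chain rule for this distance (Jayram, 2009; Foster et al., 2024b). Exponential compounding of errors is known for learned policies (Simchowitz et al., 2025). The step taken here is to place bounded noise on the *value evaluations*, where the worst-case margin of the MPC absorbs it. This turns robustness to uniform errors into robustness to regression errors.

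**Outline:** Sections 2 and 3 introduce the nominal and soft constrained MPC problems. Section 4 defines the controller and treats stability, constraint satisfaction and finite data. Section 5 gives the lower bounds. The longer proofs are in the appendices.

**Definitions:** We write $|\cdot|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, $[s]_+=\max\{s,0\}$, and $\operatorname{dist}$ for distance in the maximum norm. All maps are Borel measurable.

## 2. Problem Formulation and MPC Background

Consider the system and constraints
$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathcal X=\{x\mid H_xx\le\mathbb 1\},\qquad u(k)\in\mathcal U=\{u\mid H_uu\le \mathbb 1\}.\tag{3}$$
The polytopes $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$ are compact, $f$ is Lipschitz on bounded sets, and $f(0,0)=0$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$.

An input sequence $\mathbf u\in\mathcal U^N$ gives the predictions $x_0=x$, $x_{i+1}=f(x_i,u_i)$ and the cost $J(x,\mathbf u)=\sum_{i<N}\ell(x_i,u_i)+V_{\rm f}(x_N)$. For a tightening $\eta\in(0,1)$ and a matrix $P\succ0$, the nominal MPC problem is
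$$\min_{\mathbf u\in\mathcal U^N}J(x,\mathbf u)\quad\text{s.t.}\quad H_xx_i\le(1-\eta)\mathbb 1\ \ (i<N),\qquad \|x_N\|_P\le1-\eta.\tag{4}$$
Let $\mathcal X_N^\eta$ be its feasible set, and let $V_{\max}$ bound its optimal cost on this set.

**Assumption 1.** The set $\mathcal X_{\rm f}=\{x\mid\|x\|_P\le1\}$ lies in $(1-\eta)\mathcal X$. The function $V_{\rm f}:\mathbb R^{n_x}\to\mathbb R_{\ge0}$ is Lipschitz on bounded sets. There is a control law $K:\mathcal X_{\rm f}\to\mathcal U$ such that, on $\mathcal X_{\rm f}$,
$$\|f(x,K(x))\|_P\le\|x\|_P,\qquad V_{\rm f}(f(x,K(x)))\le V_{\rm f}(x)-\ell(x,K(x)).$$

The first inequality makes every scaled copy $\alpha\mathcal X_{\rm f}$, $\alpha\in[0,1]$, invariant, as in Assumption 2 of Chatzikiriakos et al. (2024). We set $\ell_{\rm f}=\inf_{x\notin\mathcal X_{\rm f}}\ell(x,0)>0$.

## 3. Obtaining finite value functions using a softened terminal constraint

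Every state that the controller evaluates needs a finite label. We therefore soften the terminal constraint together with the state constraints:
$$\begin{aligned}V(x)=\min_{\mathbf u\in\mathcal U^N,\ \xi\ge0}\ &J(x,\mathbf u)+\rho\,\eta^{1-p}\sum_{i=0}^N\|\xi_i\|_p^p\\ \text{s.t. }\ &H_xx_i\le(1-\eta)\mathbb 1+\xi_i\ \ (i<N),\qquad\|x_N\|_P\le1-\eta+\xi_N.\end{aligned}\tag{5}$$
Here $\rho>0$, and $p\in\{1,2\}$ selects a linear or quadratic penalty. Clearly $V\le V_{\max}$ on $\mathcal X_N^\eta$. Define
$$\Omega=\{x\mid V(x)\le\rho\eta\},\qquad\Phi(x,u)=\ell(x,u)+V(f(x,u)).$$

**Proposition 1.** *Under Assumption 1, $V$ is finite and Lipschitz on bounded sets, $\Omega\subseteq\mathcal X$, and $\min_{u\in\mathcal U}\Phi(x,u)\le V(x)$ for all $x\in\Omega$.*

The proof is the usual shifting argument, see Appendix A.1.

## 4. Dithered value function-based approximation of the MPC control law

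An implementation of (1) evaluates the value function finitely often. We model it by a *solver*. Given $x$, the solver selects inputs one after another and receives an estimate of $V(f(x,u))$ for each. After at most $m$ evaluations it returns an input in $\mathcal U$. Its choices are functions of $x$ and the estimates received so far.

The initial state has an arbitrary distribution $\nu$ on $\mathcal X_N^\eta$, which may be a point mass.

**Assumption 2.** There are $\lambda>0$ and $\sigma\ge0$ with the following property at every $x\in\Omega\setminus\mathcal X_{\rm f}$ that is reachable from the support of $\nu$. If all estimates are within $\lambda$ of the true values, the returned input satisfies
$$\Phi(x,u)\le V(x)+\sigma.\tag{6}$$

This assumption does not involve the learned function. The next result, proved in Appendix A.2, shows that $\sigma$ can always be made arbitrarily small. For linear systems no grid is needed.

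**Proposition 2.** *Let Assumption 1 hold.*

*(a) Let $\Phi(x,\cdot)$ be $L$-Lipschitz on $\mathcal U$ for all $x\in\mathcal X$. Let $\mathcal G\subset\mathcal U$ be a finite set within distance $r$ of every point of $\mathcal U$. Minimizing the estimated objective over $\mathcal G$ satisfies Assumption 2 with $m=|\mathcal G|$ and $\sigma=Lr+2\lambda$.*

*(b) Let $f$ be linear, $V_{\rm f}$ convex quadratic and $p=2$. Then $\Phi(x,\cdot)$ is strongly convex and smooth, with a condition number bound $\kappa$ independent of $x$. With $\Delta=\max_{\mathcal X\times\mathcal U}\Phi$, a finite-difference method satisfies Assumption 2 with*
$$m=(n_u+1)\lceil3\kappa\ln(1+\Delta/\lambda)\rceil,\qquad\sigma=13\kappa n_u\lambda.$$

Let $\omega_1,\omega_2,\dots$ be independent of each other and of $x(0)$, with density $h^2$, where
$$h(\omega)=\lambda^{-1/2}\cos\frac{\pi\omega}{2\lambda}\ \text{ for }|\omega|\le\lambda,\qquad h(\omega)=0\ \text{ otherwise}.$$
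This is the classical density of least Fisher information on an interval (see Bickel, 1981).

**Control law.** Given a function $W$, apply $K(x)$ if $x\in\mathcal X_{\rm f}$. Otherwise run the solver and apply the input it returns. When the $i$-th evaluation since time zero concerns the state $y_i$, the solver receives the estimate $W(y_i)+\omega_i$.

The switch to $K$ is the dual-mode device of Michalska and Mayne (1993). The choice $W=\tilde V$ gives the *learned loop*, with probability law $\tilde{\mathbb P}$. The choice $W=V$ gives the *reference loop*, with law $\mathbb P$ and expectation $\mathbb E$. The reference loop is simulated offline by solving (5), and it supplies the training pairs $(y_i,V(y_i))$.

For any $\tilde V:\mathbb R^{n_x}\to\mathbb R$, put $\varepsilon=\tilde V-V$ and define the risk
$$\mathcal R(\tilde V)=\mathbb E\min\Big\{1,\ \lambda^{-2}\sum_i\varepsilon(y_i)^2\Big\}.\tag{7}$$
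Let $\bar m$ be the expected number of evaluations in the reference loop. If $0<\bar m<\infty$, then $\mu(B)=\bar m^{-1}\,\mathbb E\,\#\{i\mid y_i\in B\}$ is a probability distribution, and
$$\mathcal R(\tilde V)\ \le\ \bar m\int\min\{1,\varepsilon^2/\lambda^2\}\,d\mu\ \le\ \frac{\bar m}{\lambda^2}\int\varepsilon^2\,d\mu.\tag{8}$$
We call the two integrals the *truncated error* and the *mean-square error*. The distribution $\mu$ does not depend on $\tilde V$.

### 4.1. Stability

We first compare the two loops. The important point is that the error is charged along the reference loop only.

**Lemma 1.** *For every $\tilde V$ and every measurable set $A$ of infinite state and input trajectories,*
$$\tilde{\mathbb P}(A)\le2\,\mathbb P(A)+12\,\mathcal R(\tilde V).$$

The proof is in Appendix A.3. Since the dither is bounded, the reference loop can be analyzed deterministically. Let $\tau$ be the first time at which $x(k)\in\mathcal X_{\rm f}$.

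**Theorem 1.** *Let Assumptions 1 and 2 hold with $\rho\eta\ge V_{\max}$ and $\sigma<\ell_{\rm f}$, and put $T=V_{\max}/(\ell_{\rm f}-\sigma)$. Then $\bar m\le mT$. For every $\tilde V$, with probability at least $1-12\mathcal R(\tilde V)$, the learned loop satisfies the constraints at all times and*
$$\tau\le T,\qquad\sum_{k<\tau}\ell(x(k),u(k))\le\frac{V(x(0))}{1-\sigma/\ell_{\rm f}},\qquad\lim_{k\to\infty}x(k)=0.\tag{9}$$

**Proof.** Consider the reference loop, in which all estimates are within $\lambda$ of the true values. If $x(k)\in\Omega\setminus\mathcal X_{\rm f}$, then (6) and $\ell(x(k),u(k))\ge\ell_{\rm f}$ give
$$V(x(k+1))\le V(x(k))-(1-\sigma/\ell_{\rm f})\,\ell(x(k),u(k)).$$
Since $x(0)\in\Omega$, the state stays in $\Omega\subseteq\mathcal X$ up to time $\tau$. Summing and using $V\ge0$ gives the first two claims in (9).

From time $\tau$ on, the state stays in $\mathcal X_{\rm f}\subseteq\mathcal X$ and no evaluations are made, so $\bar m\le mT$. The remaining stage costs sum to at most $V_{\rm f}(x(\tau))$, so $x(k)\to0$ because $Q\succ0$.

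The set of trajectories violating one of the claims thus has $\mathbb P$-probability zero. Apply Lemma 1 to this set. ∎

Inside $\mathcal X_{\rm f}$ the norm $\|x\|_P$ never increases, so the origin is Lyapunov stable for every $\tilde V$. The convergence in (9) is exact and does not require the error to vanish along the trajectory.

### 4.2. Constraint satisfaction

Safety alone allows a coarser solver. The following are the conditions of Chatzikiriakos et al. (2024), imposed on the design parameter $\sigma$ instead of the learning error.

**Assumption 3.** It holds that $\rho\eta\ge V_{\max}+\sigma$, and that $\ell(x,0)\ge\sigma$ for all $x\in\mathcal X\setminus(\mathcal X_N^\eta\cup\mathcal X_{\rm f})$.

**Theorem 2.** *Let Assumptions 1–3 hold. For every function $\tilde V$,*
$$\tilde{\mathbb P}\big(x(k)\in\mathcal X\text{ and }u(k)\in\mathcal U\text{ for all }k\ge0\big)\ \ge\ 1-12\,\mathcal R(\tilde V).\tag{10}$$
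*In particular, if $0<\bar m<\infty$, a violation has probability at most $12\bar m\lambda^{-2}\int\varepsilon^2d\mu$.*

*Suppose in addition that the solver and $\sigma$ are those of Proposition 2(a), that $|\varepsilon|\le\hat\varepsilon$ on $f(\mathcal X,\mathcal U)$, and that Assumption 3 holds with $\sigma+2\hat\varepsilon$ in place of $\sigma$. Then no violation occurs for any realization of the dither.*

**Proof.** All applied inputs lie in $\mathcal U$ by construction. For the reference loop, we show by induction that $V(x(k))\le V_{\max}+\sigma$ up to time $\tau$. This holds for $k=0$. Suppose it holds for some $k<\tau$. Then $x(k)\in\Omega\subseteq\mathcal X$, and (6) gives
$$V(x(k+1))\le V(x(k))-\ell(x(k),0)+\sigma.$$
If $x(k)\in\mathcal X_N^\eta$, the right side is at most $V_{\max}+\sigma$. Otherwise it is at most $V(x(k))$ by Assumption 3. This completes the induction. After time $\tau$ the state remains in $\mathcal X_{\rm f}$. Hence the reference loop never violates the constraints, and Lemma 1 gives (10). The mean-square bound follows from (8).

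Under the additional hypotheses, the estimates of the learned loop are within $\lambda+\hat\varepsilon$ of the true values whenever $x(k)\in\mathcal X$. So (6) holds with $\sigma+2\hat\varepsilon$, and the same induction applies directly to the learned loop. ∎

The induction is the level-set argument of Chatzikiriakos et al. (2024). As $\lambda,r\to0$, the last statement of Theorem 2 recovers their guarantee for problem (5), with $\rho\eta\ge V_{\max}+2\hat\varepsilon$ in place of $\rho\eta\ge V_{\max}+4\hat\varepsilon$. The new content is (10), which allows arbitrarily large errors on sets of small measure.

Under Assumption 1, the remaining hypotheses of (9) and (10) can always be met. First choose $\rho\ge(V_{\max}+\ell_{\rm f})/\eta$. Then use Proposition 2 to obtain $\sigma<\ell_{\rm f}$.

Lemma 1 uses no property of $V$. The labels may therefore come from a deterministic local optimizer that sometimes misses the global minimum of (5). If the reference loop built on those labels violates the constraints with probability $\beta_0$, the learned loop does so with probability at most $2\beta_0+12\mathcal R(\tilde V)$, where the risk refers to those labels.

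### 4.3. Value function approximation from finitely many runs

Simulate $n_{\mathcal D}$ independent runs of the reference loop. Under the conditions of Theorem 1, each run needs at most $mT$ solutions of (5). Let $\hat{\mathcal R}(\tilde V)$ be the average over these runs of the quantity inside the expectation in (7).

**Corollary 1.** *Let the conditions of Theorem 1 hold, let $\mathcal F$ be a finite class of functions fixed in advance, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the data, the following holds for all $\tilde V\in\mathcal F$. The learned loop violates the constraints or (9) with probability at most*
$$19\Big(\hat{\mathcal R}(\tilde V)+\frac{\ln(|\mathcal F|/\delta)}{n_{\mathcal D}}\Big).$$

**Proof.** Put $c=1-1/e$. Since $e^{-s}\le1-cs$ on $[0,1]$, independence gives $\mathbb E\exp\big(n_{\mathcal D}(c\mathcal R-\hat{\mathcal R})\big)\le1$ for each $\tilde V$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
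$$c\,\mathcal R(\tilde V)\le\hat{\mathcal R}(\tilde V)+\ln(|\mathcal F|/\delta)/n_{\mathcal D}\qquad\text{for all }\tilde V\in\mathcal F.$$
Now use Theorem 1 and $12/c<19$. ∎

For networks whose weights are stored in $b$ bits in total, $\ln|\mathcal F|\le b\ln2$. The data are collected once, and any training method may be used. We do not claim that a given class attains a small training loss. The corollary says that attaining one is enough.

## 5. Example

The following family shows that the dither cannot be omitted and that the factor $\bar m$ cannot be avoided. Fix $n\ge2$, $d\ge1$ and nonempty sets $S_1,\dots,S_n\subseteq\{-1,1\}^d$ of *open gates*. The state is $x=(t,z_1,\dots,z_n,v)$ with $t,v\in\mathbb R$ and $z_i\in\mathbb R^d$. The constraints are $\mathcal X=[-1,1]^{nd+2}$ and $\mathcal U=[-1,1]^d$.

Put $q=2^{-1/(n+1)}$ and $t_k=q^k/2$. For $1\le k\le n$, choose disjoint open intervals $I_k\subset(\tfrac14,\tfrac12)$ with $t_k\in I_k$. Choose Lipschitz functions $\chi_k:\mathbb R\to[0,1]$ that vanish outside $I_k$ and satisfy $\chi_k(t_k)=1$. With $b_k(u)=\min\{1,\operatorname{dist}(u,S_k)\}$, the dynamics are
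$$t^+=qt,\qquad z_1^+=\tfrac12u,\qquad z_{i+1}^+=z_i,\qquad v^+=\sum_{k=1}^n\chi_k(t)\big(\tfrac12+b_k(2z_1)\big).\tag{11}$$
We start from $x(0)=(\tfrac12,0,\dots,0)$. Then $v(k+1)=\tfrac12+b_k(u(k-1))$ for $1\le k\le n$. Safety therefore requires each of the first $n$ inputs to be within $\tfrac12$ of an open gate.

**Theorem 3.** *System (11) admits an MPC design and a grid solver, independent of the gates, that satisfy Assumptions 1–3 and $\sigma<\ell_{\rm f}$, with $\lambda=1/64$ and $\bar m=2n(2^d+1)$. For this design the following holds.*

*(a) Let $d=1$ and $S_k=\{-1,1\}$ for all $k$. For every probability distribution $\mu'$ on the state space, there is a function $\tilde V$, Lipschitz on bounded sets, such that $\int\varepsilon^2d\mu'=O(n^82^{-n})$ and the undithered law (1) violates the constraints. The implied constant is absolute.*

*(b) Let $S_k=\{\theta_k\}$, and assign any distribution $\mu_\theta$ to each $\theta=(\theta_1,\dots,\theta_n)$. Consider any controller, possibly randomized and with memory, whose only information about $\theta$ is $\tilde V$ and the maps $f(x(k),\cdot)$ at visited states. Then there are $\theta$ and $\tilde V$ such that $\mu_\theta(\varepsilon\ne0)\le12/\bar m$ and the controller violates the constraints with probability at least $\tfrac12$.*

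The proof is in Appendix B. Taking $\mu'=\mu$ in (a) gives one learned function for which (1) fails with certainty, while by Theorem 2 the dithered law fails with probability $O(n^92^{-n})$.

By (8) and (10), a truncated error of $\beta/(12\bar m)$ suffices for failure probability $\beta$. By (b), a truncated error of $12/\bar m$ does not ensure a failure probability below $\tfrac12$, for any such controller and any training distribution. In particular, the exponential dependence on the input dimension that enters through the grid is unavoidable for these controllers on nonlinear systems.

## References

- K. Ahn, Z. Mhammedi, H. Mania, Z.-W. Hong, A. Jadbabaie. Model predictive control via on-policy imitation learning. *L4DC*, 2023.
- H. Alsmeier, M. Pfefferkorn, R. Findeisen. Certified neural approximation of robust nonlinear model predictive control. arXiv:2610.29559, 2026.
- P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9(6), 1981.
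- A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, R. Tedrake. Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. *NeurIPS*, 2023.
- N. Chatzikiriakos, K. P. Wabersich, F. Berkel, P. Pauli, A. Iannelli. Learning soft constrained MPC value functions: Efficient MPC design and implementation providing stability and safety guarantees. *L4DC*, 2024. arXiv:2401.07780.
- A. Didier, M. N. Zeilinger. Approximate predictive control barrier function for discrete-time systems. arXiv:2411.11610, 2024.
- D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024a.
- D. J. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024b.
- M. Hertneck, J. Köhler, S. Trimpe, F. Allgöwer. Learning an approximate model predictive controller with guarantees. *IEEE Control Systems Letters* 2(3), 2018.
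- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX/RANDOM*, 2009.
- A. Kumar, A. Levine, S. Feizi. Policy smoothing for provably robust reinforcement learning. *ICLR*, 2022.
- M. Laskey, J. Lee, R. Fox, A. Dragan, K. Goldberg. DART: Noise injection for robust imitation learning. *CoRL*, 2017.
- H. Michalska, D. Q. Mayne. Robust receding horizon control of constrained nonlinear systems. *IEEE Transactions on Automatic Control* 38(11), 1993.
- E. Milios, K. P. Wabersich, F. Berkel, F. Gruber, M. N. Zeilinger. Statistically consistent approximate model predictive control. arXiv:2511.09661, 2025.
- R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization* 46(2), 2007.
- S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
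- M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. *COLT*, 2025.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

For fixed $\mathbf u$, the optimal slacks are the positive parts of the constraint residuals. Substituting them gives $V(x)=\min_{\mathbf u\in\mathcal U^N}F(x,\mathbf u)$, where $F$ is Lipschitz on bounded sets. Since $\mathcal U^N$ is compact, the minimum is attained and $V$ is Lipschitz on bounded sets.

Let $x\in\Omega$. A slack component larger than $\eta$ costs more than $\rho\eta$, so an optimal plan has none. Hence $x\in\mathcal X$ and $x_N\in\mathcal X_{\rm f}$.

From $f(x,u_0)$, use the inputs $u_1,\dots,u_{N-1},K(x_N)$. The state $x_N$ needs no slack, because $\mathcal X_{\rm f}\subseteq(1-\eta)\mathcal X$. By Assumption 1, the terminal slack does not increase and $J$ decreases by at least $\ell(x,u_0)$. Thus $\Phi(x,u_0)\le V(x)$. ∎

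### A.2. Proof of Proposition 2

By Proposition 1, it suffices to minimize $\phi=\Phi(x,\cdot)$ over $\mathcal U$ to within $\sigma$.

(a) Some grid point is within $Lr$ of the minimum value. Comparing estimates instead of true values loses at most $2\lambda$.

(b) The function $F$ from A.1 is now jointly convex with a Lipschitz gradient. For the terminal penalty, note that $[\|x\|_P-1+\eta]_+^2$ is the squared $P$-distance to a convex set.

Partial minimization makes $V$ convex. If $\mathbf u^*$ is optimal at $x$, then $F(\cdot,\mathbf u^*)$ touches $V$ from above at $x$. So $V$ is differentiable and inherits the quadratic upper bound of $F$. Since $R\succ0$, there are $0<\Lambda_0\le\Lambda$, independent of $x$, with
$$\tfrac{\Lambda_0}2|u'-u|^2\le\phi(u')-\phi(u)-\nabla\phi(u)^\top(u'-u)\le\tfrac\Lambda2|u'-u|^2\qquad\text{for all }u,u'\in\mathbb R^{n_u}.$$
Put $\kappa=\Lambda/\Lambda_0$. The rest is a standard analysis of the gradient method with inexact gradients.

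Forward differences with step $s=2\sqrt{\lambda/\Lambda}$ use $n_u+1$ evaluations. Each component has error at most $\Lambda s/2+2\lambda/s=2\sqrt{\Lambda\lambda}$. The gradient estimate $g$ therefore has an error $\zeta=|g-\nabla\phi(u)|$ with $\zeta^2\le4n_u\Lambda\lambda$. Starting from $u=0$, iterate
$$u^+=\arg\min_{u'\in\mathcal U}\ g^\top(u'-u)+\Lambda|u'-u|^2.$$
Using $\zeta a\le\zeta^2/(2\Lambda)+\Lambda a^2/2$ twice, we get for every $u'\in\mathcal U$
$$\begin{aligned}\phi(u^+)&\le\phi(u)+g^\top(u^+-u)+\Lambda|u^+-u|^2+\tfrac{\zeta^2}{2\Lambda}\\&\le\phi(u)+\nabla\phi(u)^\top(u'-u)+\tfrac32\Lambda|u'-u|^2+\tfrac{\zeta^2}{\Lambda}.\end{aligned}$$
Let $u^*$ minimize $\phi$ on $\mathcal U$, and take $u'=u+(u^*-u)/(3\kappa)$. Strong convexity cancels the quadratic term, leaving
$$\phi(u^+)-\phi(u^*)\le\big(1-\tfrac1{3\kappa}\big)\big(\phi(u)-\phi(u^*)\big)+4n_u\lambda.$$
The initial gap is at most $\Delta$. After $\lceil3\kappa\ln(1+\Delta/\lambda)\rceil$ iterations it is at most $\lambda+12\kappa n_u\lambda\le13\kappa n_u\lambda$. ∎

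### A.3. Proof of Lemma 1

It suffices to treat a fixed $x(0)$ and then integrate over $\nu$.

*A common description of the loops.* Write the $i$-th estimate as $V(y_i)+w_i$. In both loops, the trajectory is the same measurable function of $(w_1,w_2,\dots)$. Likewise, $w_1,\dots,w_{i-1}$ determine whether an $i$-th evaluation occurs and, if so, the state $y_i$.

Put $e_i=\varepsilon(y_i)$, or $e_i=0$ if there is no $i$-th evaluation. This is a function of $w_1,\dots,w_{i-1}$. The reference loop has $w_i=\omega_i$, and the learned loop has $w_i=e_i+\omega_i$. So $(w_1,\dots,w_j)$ has density $\prod_{i\le j}h(w_i)^2$ under $\mathbb P$ and density $\prod_{i\le j}h(w_i-e_i)^2$ under $\tilde{\mathbb P}$.

Define
$$D_j=\lambda^{-2}\sum_{i\le j}e_i^2,\qquad\bar e_i=e_i\,\mathbf 1\{D_i\le1\},\qquad Y_i=\frac{h(w_i-\bar e_i)}{h(w_i)},\qquad Z_j=\prod_{i\le j}Y_i.$$
The ratios are defined $\mathbb P$-almost surely, and $\bar e_i$ depends only on $w_1,\dots,w_{i-1}$. Since $\lambda^{-2}\sum_{i\le j}\bar e_i^2\le\min\{1,D_j\}$, definition (7) gives
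$$\mathbb P(D_j>1)\le\mathcal R,\qquad\lambda^{-2}\,\mathbb E\sum_{i\le j}\bar e_i^2\le\mathcal R.\tag{12}$$

*One evaluation.* The function $h$ is absolutely continuous on $\mathbb R$, with $\int h^2=1$ and $\int(h')^2=\pi^2/(4\lambda^2)$. Since $\|h(\cdot-a)-h\|_{L^2}\le|a|\,\|h'\|_{L^2}$ for all $a\in\mathbb R$,
$$\int h(w-a)h(w)\,dw=1-\tfrac12\|h(\cdot-a)-h\|_{L^2}^2\ge1-\frac{\pi^2a^2}{8\lambda^2}.$$
Let $\mathbb E_i$ denote expectation under $\mathbb P$ given $w_1,\dots,w_{i-1}$. Then
$$\mathbb E_iY_i\ge1-\frac{\pi^2\bar e_i^2}{8\lambda^2},\qquad\mathbb E_iY_i^2\le1.$$

*Many evaluations.* Let $\psi(z)=[2-z]_+^2$. For $0\le z\le2$,
$$\mathbb E_i\psi(zY_i)\le\mathbb E_i(2-zY_i)^2\le(2-z)^2+\frac{z\pi^2\bar e_i^2}{2\lambda^2}\le\psi(z)+\frac{\pi^2\bar e_i^2}{\lambda^2}.$$
The resulting bound also holds for $z>2$, because then $\psi(zY_i)\le\psi(2Y_i)$ and $\psi(z)=\psi(2)$. Take $z=Z_{i-1}$ and sum over $i$. With $\psi(Z_0)=1$ and (12), this gives
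$$\mathbb E\,\psi(Z_j)\le1+\pi^2\mathcal R.\tag{13}$$

*Comparison of probabilities.* Let $A$ depend only on $w_1,\dots,w_j$, and put $B=A^c\cap\{D_j\le1\}$. On $B$ we have $\bar e_i=e_i$ for all $i\le j$, so $\tilde{\mathbb P}(B)\ge\mathbb E[Z_j^2\mathbf 1_B]$. Moreover, $z^2+\psi(z)\ge2$ for all $z\ge0$. By (12) and (13),
$$1-\tilde{\mathbb P}(A)\ \ge\ \mathbb E[Z_j^2\mathbf 1_B]\ \ge\ 2\,\mathbb P(B)-\mathbb E\,\psi(Z_j)\ \ge\ 1-2\,\mathbb P(A)-(2+\pi^2)\mathcal R.$$
As $2+\pi^2<12$, the claim holds on the algebra of events that depend on finitely many $w_i$. The events satisfying the claim form a monotone class, so it holds for all measurable events. ∎

## Appendix B. Constraint violations in the example

This appendix proves Theorem 3.

*The design.* Take $p=1$, $\eta=\tfrac12$, $N=2n+2$, $\|x\|_P=4|x|$, $K=0$, and
$$\ell(x,u)=|x|^2+|u|^2,\qquad V_{\rm f}(x)=\frac{t^2}{1-q^2}+\sum_{i=1}^n(n+1-i)|z_i|^2+v^2.$$
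On $\mathcal X_{\rm f}$ we have $|t|\le\tfrac14$ and hence $v^+=0$. Assumption 1 follows by substitution, and $\ell_{\rm f}=1/16$. Passing through open gates and then applying zero inputs gives $x_N=(\tfrac18,0,\dots,0)$ within the tightened constraints, so $x(0)\in\mathcal X_N^\eta$.

We may take $V_{\max}=N(n_x+d)+\max_{\mathcal X_{\rm f}}V_{\rm f}$. Set $\rho=2V_{\max}+2$, so that $d(n+4)\le\rho=O(n^2d)$.

Every reachable state has $t=t_k$ for some $k\ge0$. From such a state, the objective of (5) without the terminal penalty separates over the inputs. The input applied at clock value $t_{k-1}$ contributes
$$\phi_k(u)=\big(1+\tfrac n4\big)|u|^2+\begin{cases}(\tfrac12+b_k(u))^2+\rho\,b_k(u),&k\le n,\\0,&k>n.\end{cases}$$
For $k\le n$ we have $|u|^2\ge d-2d\,b_k(u)$, and therefore $\phi_k(u)\ge\phi_k(s)+b_k(u)$ for all $s\in S_k$. So the minimizers are the open gates for $k\le n$, and zero for $k>n$. These choices incur no terminal penalty, so they also solve (5). Consequently, at clock value $t_{k-1}$, the function $\Phi(x,\cdot)$ equals $\phi_k$ up to an additive constant.

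The grid $\{0\}\cup\{-1,1\}^d$ thus contains an exact minimizer, and each non-optimal grid point is worse by at least one. With $\lambda=1/64$, Assumptions 2 and 3 hold for $\sigma=2\lambda<\ell_{\rm f}$, and the reference loop selects only minimizers. It enters $\mathcal X_{\rm f}$ at time $2n$, when the last nonzero input has left $z_n$. Hence $\bar m=2n(2^d+1)$.

*Part (a).* For $s\in\{-1,1\}^{n-1}$, let $x^s(0),\dots,x^s(n)$ be the trajectory under the inputs $s_0,\dots,s_{n-2},0$. The last input misses both gates, so $v(n+1)=\tfrac32$.

The points $x^s(n)$ lie in $\tfrac12\mathcal X$ and are at mutual distance one in the maximum norm. The open balls of radius $\tfrac12$ around them are therefore disjoint and contained in $\mathcal X$. Choose $s$ whose ball has $\mu'$-measure at most $2^{1-n}$. With $\Gamma=\{x^s(1),\dots,x^s(n)\}$, define
$$\tilde V(x)=V(x)\min\{1,2\|x-x^s(n)\|_\infty\}+2^{-n}\min\{1,\operatorname{dist}(x,\Gamma)\}.$$

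For $k<n-1$, every successor of $x^s(k)$ has $z_n=0$ and so lies outside the ball. The input $s_k$ minimizes $\Phi(x^s(k),\cdot)$, and it is the only input whose successor lies in $\Gamma$. It is therefore the unique minimizer in (1). At $k=n-1$, the input zero is the unique minimizer, because $\tilde V\ge0$ and $\tilde V(x^s(n))=0$. So (1) follows $x^s$ and violates the constraints.

Outside the ball, $|\varepsilon|\le2^{-n}$. Inside it, $|\varepsilon|\le\max_{\mathcal X}V+2^{-n}$. Applying zero inputs in (5) shows that $\max_{\mathcal X}V=O(\rho n^2)=O(n^4)$. Hence $\int\varepsilon^2d\mu'=O(n^82^{-n})$.

*Part (b).* Write $V_\theta$ for the value function. For $1\le k\le n$ and $s\in\{-1,1\}^d$, define the pairwise disjoint sets
$$E(k,s)=\{x\mid t\in I_k,\ \|2z_1-s\|_\infty<1\}.$$

Let $\theta$ and $\theta'$ differ only at index $k$, and fix any initial state $x$. The clock does not depend on the inputs. In a plan for $\theta$, take each input whose next clock value lies in $I_k$, and flip the signs of the coordinates in which $\theta_k$ and $\theta_k'$ differ. This is a bijection onto the plans for $\theta'$. It preserves all costs, except possibly those of the first predicted value of $v$. That value is nonnegative, is determined by $x$, and influences no later state.

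Outside $E(k,\theta_k)\cup E(k,\theta_k')$, that value is the same for both systems, so $V_\theta=V_{\theta'}$. On $E(k,\theta_k)$ it is no larger for $\theta$ than for $\theta'$, so $V_\theta\le V_{\theta'}$. Therefore $\tilde V=\min\{V_\theta,V_{\theta'}\}$ equals $V_\theta$ outside $E(k,\theta_k')$. By symmetry it equals $V_{\theta'}$ outside $E(k,\theta_k)$.

Now draw $\theta$ and $k$ uniformly, and draw $\theta_k'$ uniformly among the other vertices. By disjointness and symmetry, the expectation of
$$\mu_\theta(E(k,\theta_k'))+\mu_{\theta'}(E(k,\theta_k))$$
is at most $2/(n(2^d-1))\le12/\bar m$. Fix a choice for which the sum is at most $12/\bar m$. Then $\tilde V$ meets the error condition for both systems.

Up to time $k-1$ the clock has not entered $I_k$, so the controller has the same information in both systems. Hence $u(k-1)$ has the same distribution in both. Safety requires this input to be within $\tfrac12$ of $\theta_k$ in one system and within $\tfrac12$ of $\theta_k'$ in the other. These events are disjoint, so one of them has probability at most $\tfrac12$. ∎
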